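\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\nn}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\CJ}{C_{\mathrm d,J}^{\max}}
\newcommand{\Rd}{R_{\mathrm d}^{\max}}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{An Explicit Quantizer for Arbitrarily Varying Channels under Block-Restricted Jamming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a finite Arbitrarily Varying Channel (AVC) whose jammer must keep its state fixed on blocks of $J$ channel uses with known boundaries. Arendt, N\"otzel and Boche showed that, if all input-state pairs have distinct output distributions and $J$ is large enough, repetition coding with a one-bit quantizer achieves a positive rate under the maximum error criterion. We give a short proof of their theorem, including its capacity bound. One explicit quantizer, whose bias is a product of squared distances, replaces all arguments about matrix inversion, symmetrizability and convex separation. The proof needs only two inputs that never share an output distribution, and a block length of at least twice the number of states. The only coding theorem it quotes is Shannon's.
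\end{abstract}

\begin{IEEEkeywords}
Arbitrarily varying channel, block-restricted jamming, maximum error, repetition coding, quantization.
\end{IEEEkeywords}

\section{Introduction}
A wireless link in shared spectrum, such as a direct link between two vehicles, has to work without knowing what nearby transmitters will send. If the interference changes more slowly than the useful signal, the sender can repeat a symbol several times under the same interference. The receiver then obtains several independent samples from one distribution. This paper shows a particularly simple way to use these samples.

The standard model for unknown interference is the Arbitrarily Varying Channel (AVC) of Blackwell, Breiman and Thomasian \cite{BBT}, in which a jammer selects the channel state. Kiefer and Wolfowitz \cite{KW} characterized when deterministic codes achieve a positive rate under the maximum error criterion; see also Ahlswede \cite{Ahl}. Ahlswede and Wolfowitz \cite{AW} determined the corresponding capacity for binary outputs.

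Arendt, N\"otzel and Boche introduced block-restricted jamming in \cite{ANB}. Their main result \cite[Theorem~3]{ANB} concerns AVCs with inputs $\cX$, states $\cS$ and outputs $\cY$ whose output distributions are pairwise distinct. For blocks of length $J\geq|\cX||\cS|(|\cY|-1)$, it bounds the capacity from below by the positive rate of repetition coding with the best binary quantizer. Their proof first uses a theorem of N\"otzel and Swetly \cite{NS} to invert the repeated channel, and deduces that two convex hulls are disjoint. It then removes one output dimension at a time by shrinking, rotating and projecting the probability simplex. Finally it applies the coding theorem of \cite{AW}.

That route can be shortened with results on mixture models. Vandermeulen and Scott \cite{VS} prove and use the fact that the $(N-1)$-th tensor powers of $N$ distinct distributions are linearly independent. Combined with a separation argument and a rescaling, this also shows that a suitable quantizer exists.

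In this work we need neither linear independence nor separation. We write the quantizer down in \eqref{eq:Q0} and verify it by computing one expectation, \eqref{eq:key}. The construction combines two classical ideas. Squared polynomials that vanish on a given finite set are a standard tool in moment problems (cf.~\cite{Lindsay,WY}), and polynomials in a distribution have unbiased estimators built from independent samples \cite{Halmos}. The coding step, which the other routes need as well, is the maximum likelihood argument of Ahlswede and Wolfowitz \cite{AW}. We claim no novelty for it, but prove it in full and include the passage from a random quantizer to a deterministic decoder.

\medskip\noindent
{\bf Outline of the paper.} Section~\ref{sec:notation} fixes the model. Section~\ref{sec:quant} shows which rate a given binary quantizer achieves. Section~\ref{sec:block} constructs the quantizer and proves the main result, Theorem~\ref{thm:main}. The two lemmas on binary channels are proved in the appendix.

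\section{Notation, Definitions and Channel Model}\label{sec:notation}
We follow the notation of \cite{ANB}. All alphabets are finite and nonempty, logarithms have base two, and $[L]:=\{1,\ldots,L\}$. We write $\cP(\cY)$ for the distributions on $\cY$ and $\delta_y$ for the point mass at $y$. Distributions are regarded as vectors in $\mathbb R^{\cY}$, with Euclidean scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $p,q\in\cP(\cY)$ we have $\langle p,q\rangle\geq0$, so
\begin{align}\label{eq:diam}
\|p-q\|^2\leq\|p\|^2+\|q\|^2\leq2.
\end{align}

The channels from $\cX$ to $\cY$ form the set $\cC(\cX,\cY)$. For a channel $B$ we put $C(B):=\max_pI(p;B)$, where $I$ is the mutual information. We use the data processing inequality in the form $C(B\circ K)\leq C(B)$. We also use Shannon's coding theorem \cite{CT}: if $0<r<C(B)$ and $\eps>0$, then for all large $k$ there is a code for $B^{\otimes k}$ with at least $2^{kr}$ messages and average error at most $\eps$.

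An AVC $\cW$ is given by a channel $W\in\cC(\cX\times\cS,\cY)$ and acts by
\begin{align}
w^{\otimes n}(y^n|x^n,s^n):=\prod_{i=1}^nw(y_i|x_i,s_i).
\end{align}
We abbreviate $w_{x,s}:=w(\cdot|x,s)$. We assume $|\cX|\geq2$, as is implicit in \cite{ANB}, since a single input letter carries no information.

\begin{definition}[Block-Restricted Jamming \cite{ANB}]
For $J\in\nn$, let $\cS_{J,n}$ consist of all $s^n\in\cS^n$ with $s_i=s_j$ whenever $\lceil i/J\rceil=\lceil j/J\rceil$. A deterministic code of length $n$ has codewords $x_m^n\in\cX^n$ and disjoint decoding sets $\cD_m\subset\cY^n$, $m\in[M]$. Its rate is $\frac1n\log M$ and its maximum error is
\begin{align}
\max_{s^n\in\cS_{J,n}}\max_{m\in[M]}w^{\otimes n}\big(\cD_m^{\complement}\big|x_m^n,s^n\big).
\end{align}
The capacity $\CJ(\cW)$ is the supremum of all $R$ such that, for every $\eps>0$ and all large $n$, some code of length $n$ has rate above $R-\eps$ and maximum error below $\eps$.
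\end{definition}

\begin{definition}[Quantized Repetition Channel]
A quantizer is a channel $Q\in\cC(\cY^J,\{0,1\})$. With $E_\cX$ and $E_\cS$ denoting $J$-fold repetition of a letter, it defines the binary output AVC $\cV_Q:=Q\circ W^{\otimes J}\circ(E_\cX\otimes E_\cS)$. This AVC outputs $1$ with probability
\begin{align}
\theta(x,s):=\mathbb E\,Q(1|Y_1,\ldots,Y_J),
\end{align}
where $Y_1,\ldots,Y_J$ are independent with distribution $w_{x,s}$. For $T\in\cC(\cX,\cS)$, let $V_T\in\cC(\cX,\{0,1\})$ be given by $v_T(1|x):=\sum_st(s|x)\theta(x,s)$. We set
\begin{align}\label{eq:R}
\Rd(\cV_Q):=\min_{T\in\cC(\cX,\cS)}\max_{p\in\cP(\cX)}I(p;V_T).
\end{align}
\end{definition}

This is the quantity $\Rd$ of \cite{ANB}. It is a min-max of a continuous function over compact sets, hence continuous in $Q$, and so it has a maximizer $Q^\star$.

\section{Quantization and Maximum Error Capacity}\label{sec:quant}
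In this section $\cW$, $J$ and $Q$ are arbitrary. Following \cite{AW}, we describe $\cV_Q$ by the two numbers
\begin{align}
\alpha:=\min_x\max_s\theta(x,s),\qquad\beta:=\max_x\min_s\theta(x,s).
\end{align}
Let the inputs $\xi_0$ and $\xi_1$ attain them, so that
\begin{align}\label{eq:xi}
\theta(\xi_0,s)\leq\alpha,\qquad\theta(\xi_1,s)\geq\beta\qquad\text{for all }s\in\cS.
\end{align}
Let $B$ be the binary channel with $b(1|0)=\alpha$ and $b(1|1)=\beta$.

\begin{lemma}[Worst Binary Channel]\label{lem:worst}
If $\alpha\geq\beta$, then $\Rd(\cV_Q)=0$. If $\alpha<\beta$, then $\Rd(\cV_Q)=C(B)>0$.
\end{lemma}

The second lemma says that a maximum likelihood decoder for $B$ does not suffer when bits become more reliable.

\begin{lemma}[Monotone Decoding]\label{lem:mono}
Let $\alpha<\beta$ and $c_1,\ldots,c_M\in\{0,1\}^k$. Let $\varphi(z)$ be the least index $m$ that maximizes $b^{\otimes k}(z|c_m)$, and let $e_m$ be the error probability of $\varphi$ when $c_m$ is sent over $B^{\otimes k}$. If $Z'$ consists of $k$ independent bits with
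\begin{align}\label{eq:better}
\Pr[Z_i'=c_{m,i}]\geq b(c_{m,i}|c_{m,i})\qquad\text{for all }i\in[k],
\end{align}
then $\Pr[\varphi(Z')\neq m]\leq e_m$.
\end{lemma}

\begin{theorem}[Rate of a Quantizer]\label{thm:rate}
For every AVC $\cW$, every $J\in\nn$ and every $Q\in\cC(\cY^J,\{0,1\})$,
\begin{align}
\CJ(\cW)\geq\frac1J\Rd(\cV_Q).
\end{align}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemma~\ref{lem:worst} we may assume $\alpha<\beta$, and it suffices to achieve $r/J$ for each $0<r<C(B)$. Fix $\eps>0$, let $n$ be large and put $k:=\lfloor n/J\rfloor$. Shannon's theorem gives $M\geq2^{kr}$ codewords $c_m\in\{0,1\}^k$ with average error at most $\eps$ over $B^{\otimes k}$. The decoder $\varphi$ minimizes the average error, so at least half of the messages have $e_m\leq2\eps$. We use only these messages and leave $\varphi$ unchanged.

In block $i$, the sender transmits $J$ copies of $\xi_{c_{m,i}}$. The last $n-kJ$ letters are arbitrary and are ignored. The receiver applies $Q$ independently to each of the $k$ blocks, and then applies $\varphi$. For fixed $m$ and $s^n\in\cS_{J,n}$, the quantized bits are independent and satisfy \eqref{eq:better} because of \eqref{eq:xi}. By Lemma~\ref{lem:mono} the error is at most $2\eps$.

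To make the receiver deterministic, let $\psi(m|y^n)$ be the probability that it outputs $m$ on observing $y^n$, and put
\begin{align}
\cD_m:=\{y^n:\psi(m|y^n)>1/2\}.
\end{align}
These sets are disjoint. The indicator of $\cD_m^{\complement}$ is at most $2(1-\psi(m|\cdot))$, so the maximum error is at most $4\eps$. The rate is at least $(kr-1)/n$, which tends to $r/J$.
\end{proof}

The case $J=1$ also gives \cite[Theorem~2]{ANB}, with no reduction of dimension. We record this, although it is not used below.

\begin{corollary}\label{cor:one}
Let $J=1$, and suppose that $\conv\{w_{a,s}\}_{s\in\cS}$ and $\conv\{w_{a',s}\}_{s\in\cS}$ are disjoint for some $a,a'\in\cX$. Then $C_{\mathrm d,1}^{\max}(\cW)\geq\max_Q\Rd(\cV_Q)>0$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Strict separation of compact convex sets gives $g\in\mathbb R^{\cY}$ with $\max_s\langle g,w_{a,s}\rangle<\min_s\langle g,w_{a',s}\rangle$. Adding a constant to $g$ and multiplying it by a positive number preserve this inequality, so we may take $0\leq g\leq1$. Then $Q(1|y):=g(y)$ has $\alpha<\beta$. Apply Lemma~\ref{lem:worst} and Theorem~\ref{thm:rate}.
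\end{proof}

\section{Repetition under Block-Restricted Jamming}\label{sec:block}
It remains to find a quantizer with $\alpha<\beta$. Two samples from a distribution give an unbiased estimate of its squared distance to any fixed point. We multiply one such estimate for each state.

\begin{theorem}[Main Result]\label{thm:main}
Let the AVC $\cW$ have inputs $a,a'\in\cX$ with
\begin{align}\label{eq:hyp}
w_{a,s}\neq w_{a',s'}\qquad\text{for all }s,s'\in\cS.
\end{align}
Then for every $J\geq2|\cS|$ an optimal quantizer $Q^\star$ satisfies
\begin{align}\label{eq:main}
\CJ(\cW)\geq\frac1J\Rd(\cV_{Q^\star})>0.
\end{align}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~3]{ANB}. There, all $w_{x,s}$ are assumed distinct. This gives \eqref{eq:hyp} for any $a\neq a'$ and forces $|\cY|\geq2$. Hence $|\cX||\cS|(|\cY|-1)\geq2|\cS|$, and \eqref{eq:main} holds for every $J\geq|\cX||\cS|(|\cY|-1)$.
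\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\cS=[L]$ and define
\begin{align}
h_s(y,y')&:=\tfrac12\langle\delta_y-w_{a,s},\,\delta_{y'}-w_{a,s}\rangle,\\
Q_0(1|y^J)&:=\frac12+\frac12\prod_{s=1}^Lh_s(y_{2s-1},y_{2s}).\label{eq:Q0}
\end{align}
By \eqref{eq:diam} and the Cauchy--Schwarz inequality, $|h_s|\leq1$. Thus $Q_0$ is a quantizer.

If $Y,Y'$ are independent with distribution $p$, then $\mathbb E\,\delta_Y=\mathbb E\,\delta_{Y'}=p$, and so $\mathbb E\,h_s(Y,Y')=\frac12\|p-w_{a,s}\|^2$. The factors in \eqref{eq:Q0} use disjoint pairs of samples. Therefore
\begin{align}\label{eq:key}
\theta(x,s')=\frac12+\frac12\prod_{s=1}^L\frac{\|w_{x,s'}-w_{a,s}\|^2}{2}.
\end{align}
For $x=a$, the factor with $s=s'$ vanishes. For $x=a'$, all factors are positive by \eqref{eq:hyp}. Hence $\alpha\leq\frac12<\beta$ for $Q_0$, and Lemma~\ref{lem:worst} gives $\Rd(\cV_{Q^\star})\geq\Rd(\cV_{Q_0})>0$. Theorem~\ref{thm:rate}, applied to $Q^\star$, completes the proof.
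\end{proof}

The following two remarks are by-products of the formula.

\begin{remark}[Explicit Rate]
Let $\Delta:=\min_{s,s'}\|w_{a,s}-w_{a',s'}\|$. By \eqref{eq:key}, $Q_0$ has $\beta-\alpha\geq\frac12(\Delta^2/2)^{|\cS|}$. With uniform input, Pinsker's inequality gives $C(B)\geq(\beta-\alpha)^2/(2\ln2)$. Under the assumptions of Theorem~\ref{thm:main} we thus obtain
\begin{align}
\CJ(\cW)\geq\frac{(\Delta^2/2)^{2|\cS|}}{8J\ln2}.
\end{align}
\end{remark}

\begin{remark}[Number of Repetitions]
Under \eqref{eq:hyp}, the bound \eqref{eq:main} also holds for $J=2L-1$, where $L=|\cS|$. After renumbering the states and possibly exchanging $a$ and $a'$, let $q:=w_{a,1}$ have the largest norm among all $w_{a,s}$ and $w_{a',s}$. Replace $h_1$ by the one-sample factor $\langle q,q-\delta_y\rangle\in[-1,1]$. Its mean under $p$ is $\frac12(\|q-p\|^2+\|q\|^2-\|p\|^2)$. This vanishes at $p=q$ and is positive at every $p=w_{a',s}$, so again $\alpha\leq\frac12<\beta$.

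No smaller $J$ makes $\Rd(\cV_{Q^\star})$ positive for all AVCs that satisfy \eqref{eq:hyp}. Take $\cX=\cY=\{0,1\}$, $N:=2L-1$ and $w(1|x,s):=(2s-2+x)/N$. For $J<N$ and any $Q$, we have $\theta(x,s)=f(2s-2+x)$ for a polynomial $f$ of degree below $N$. Its $N$-th difference vanishes, that is, $\sum_{j=0}^N(-1)^j\binom Njf(j)=0$. Hence the channel $t(s|x):=2^{1-N}\binom N{2s-2+x}$ gives $v_T(1|0)=v_T(1|1)$, and $\Rd(\cV_Q)=0$. This limitation concerns the repetition scheme, not $\CJ$ itself. The value $2L-1$ and examples of this kind are known from the identifiability of mixtures \cite{Teicher,VS}.
\end{remark}

\section{Conclusion}
We gave a direct proof of the lower bound of Arendt, N\"otzel and Boche for block-restricted jamming. Once the binary coding step is in place, their theorem follows from the identity \eqref{eq:key}. The same identity shows that, if two inputs never share an output distribution, $2|\cS|$ repetitions give an explicit positive rate, whatever the sizes of the input and output alphabets.

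\appendix
This appendix proves the two lemmas of Section~\ref{sec:quant}. Both ideas are due to Ahlswede and Wolfowitz \cite{AW}.

\begin{proof}[Proof of Lemma~\ref{lem:worst}]
By the choice of $T$, each $v_T(1|x)$ can be placed anywhere in $[\min_s\theta(x,s),\max_s\theta(x,s)]$, separately for each $x$. The right endpoint is at least $\alpha$, so some $T$ has
\begin{align}
v_T(1|x)=\max\{\alpha,\min_s\theta(x,s)\}\qquad\text{for all }x\in\cX.
\end{align}
If $\alpha\geq\beta$, all these values equal $\alpha$, and $C(V_T)=0$.

If $\alpha<\beta$, they lie in $[\alpha,\beta]$. Every output distribution of $V_T$ is then a mixture of the two output distributions of $B$. This means $V_T=B\circ K$ for a channel $K$, so $C(V_T)\leq C(B)$. Conversely, by \eqref{eq:xi} every $T$ satisfies $v_T(1|\xi_0)\leq\alpha<\beta\leq v_T(1|\xi_1)$. In the same way $B=V_T\circ K'$ for a channel $K'$, so $C(B)\leq C(V_T)$. Finally, $C(B)>0$ because $\alpha\neq\beta$.
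\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Let $Z$ have distribution $b^{\otimes k}(\cdot|c_m)$. By \eqref{eq:better} we can couple $Z$ and $Z'$, independently in each coordinate, so that $Z_i=c_{m,i}$ implies $Z_i'=c_{m,i}$. Thus $Z'$ arises from $Z$ by correcting some wrong bits. For $l\in[M]$ consider
\begin{align}
\Lambda_l(z):=\prod_{i=1}^k\frac{b(z_i|c_{l,i})}{b(z_i|c_{m,i})}.
\end{align}
Since $\alpha<\beta$, we have $b(u|u)>b(u|1-u)$ for $u\in\{0,1\}$. In particular $b(u|u)>0$. The denominators are almost surely positive at $Z$, and hence also at $Z'$. The same inequality shows that the $i$-th factor is at most $1$ if $z_i=c_{m,i}$, and at least $1$ otherwise. So $\Lambda_l(Z')\leq\Lambda_l(Z)$ for all $l$.

The decision $\varphi(z)=m$ means that $\Lambda_l(z)<1$ for $l<m$ and $\Lambda_l(z)\leq1$ for $l>m$. Therefore $\varphi(Z)=m$ implies $\varphi(Z')=m$ almost surely, and $\Pr[\varphi(Z')\neq m]\leq e_m$.
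\end{proof}

\end{document}
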